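# Online Multi-Agent Forecasting with Greedily Stacked Collaborative Predictors: Guarantees for Monotone and One-Sided Lipschitz Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what a deep collaborative graph neural network can learn online. In such a network, $N$ agents exchange only forecasts, and each layer mixes pairwise predictors by multiplicative weights on its own loss. The existing guarantee compares one layer with the best single pair. We prove that the whole stack, with fixed families of pairwise predictors, approaches the true behavior of nonlinear systems on unknown graphs. States are bounded, inputs are adversarial, and labels are unbiased.

If the outcome solves strongly monotone pairwise equations with $\ell_1$-bounded coefficients in a known dictionary, a deep enough stack has mean squared error $\tilde O(\sqrt{(S+1)/T})$ over $T$ rounds. Here $S$ is the average number of times an agent's equation changes.

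Our main result needs no dictionary of forces. It covers flows in fixed dimension whose pair forces are one-sided Lipschitz, with bounded total constant and bounded total force at each agent. Given enough frames per clip, any fixed accuracy is reached in $o(N)$ rounds on every graph, and in $O(\log N)$ rounds when the average degree is bounded. For scalar states, no forecaster needs fewer rounds on any graph, up to a logarithm, factors polynomial in the accuracy, and a polynomial change of the accuracy.

## I. Introduction

Interacting agents, such as vehicles, body joints or particles joined by springs, move according to pairwise laws. Their futures are nevertheless not pairwise functions of the present, because influence travels along paths and is transformed at every step. A forecaster that knows neither the graph nor the laws must capture these many-body effects from a data stream.

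Li et al. [1] proposed a simple design for this task. A *collaborative prediction unit* (CoPU) predicts each agent from pairs of agents and mixes the predictions by a multiplicative update. A *collaborative graph neural network* (CoGNN) stacks such units and supervises each one directly. Their regret analysis compares one linear unit with the best single pair, and the benefit of stacking is shown only by experiment. Yet a single unit can have constant error forever, even with three agents (Section VI).

The central question is therefore whether the stack can learn the system itself. No layer plans for later layers, and there is no hidden state in which to store information. Greedy refinement could stop at a wrong forecast that no pair can improve.

We show that this does not happen in two broad classes of systems. In both, a forecast that no pair can improve is nearly correct. The main contributions are the following.

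- **Monotone equations.** For strongly monotone pairwise equations with coefficient sums at most $B$ in a known dictionary, a deep stack has error $\tilde O(B\sqrt{(S+1)/T})$ (Theorem 1). The equations may be cyclic, and different agents may change their interactions at different times.
- **Flows with unknown force laws.** Every edge may have its own, possibly discontinuous, force law. We assume that one-sided Lipschitz constants and acting forces have bounded sums at each agent. With $m$ frames per clip and fixed dimension, a deep stack reaches error $O(1/m)$ in $o(N)$ rounds for each fixed $m$, although there can be $\binom N2$ unknown functions (Theorem 2).
- **Optimality.** The number of rounds in Theorem 2 is controlled by the Ruzsa–Szemerédi number of the graph. The same quantity, at a polynomially related scale, is a lower bound for all forecasters (Theorem 3).

Both upper bounds decrease with depth, so they survive the addition of arbitrarily many layers.

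Section II reviews related work and Section III formulates the problem. Sections IV and V analyze the unit and the network. Section VI gives lower bounds, and Section VII concludes.

## II. Related Works

**Learning interacting systems.** Relational inference [2] and its online version [3] learn graphs for forecasting and are evaluated empirically. Lang et al. [4] jointly estimate a network and an interaction kernel. They prove asymptotic normality for a known finite basis, independent trajectories and a coercivity condition. Their experiments suggest a threshold of order $N$ trajectories of fixed length. We ask for forecasts rather than identification, which lets us allow adversarial inputs and a different nonparametric law on every edge.

**Layerwise learning.** Daniely [5] proves that layerwise training learns labels arranged in a hierarchy, each a simple function of lower ones, from noiseless i.i.d. data. Theorem 1 needs no ordering of the agents. Networked information aggregation [6], [7] studies linear learners that pass forecasts of one common label. Here each agent has its own nonlinear target.

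Our progress argument follows online gradient boosting [8] and multicalibration [9]. The idea that calibration and monotonicity together imply accuracy comes from work on generalized linear models [10], [11]. We apply it to the unknown equations that couple the outputs.

**Induced matchings.** Ruzsa–Szemerédi graphs [12] give lower bounds in property testing [13] and characterize matching covers [14]; see also [15]. Lemma 3 and Theorem 3 use them in the spirit of [13], [14].

## III. Problem Formulation

At round $t=1,\dots,T$, the environment chooses an input $x_t^{(p)}$ and a mean outcome $f_t^{(p)}\in[0,1]^D$ for each agent $p\in[N]$. These may depend arbitrarily on the past. The learner sees $x_t$ and issues forecasts $z_t^{(p)}\in[0,1]^D$.

It then sees labels $y_t^{(p)}\in[0,1]^D$, whose conditional mean given the past, $x_t$ and $f_t$ is $f_t^{(p)}$. The noise may be absent, or arbitrarily correlated across agents.

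We write $\Delta=f-z$ for the residual and measure

$$
\operatorname{err}(z)=\frac1{NTD}\sum_{t,p}\|\Delta_t^{(p)}\|^2\in[0,1].
$$

Its expectation is the normalized square-loss regret against a forecaster who knows $f_t$. Norms are Euclidean unless marked. All assumptions on the environment are required to hold for every realization.

## IV. Collaborative Prediction Unit

### A. Model design

A unit turns forecasts $z$ into forecasts $z'$. Agent $p$ has a finite family of *corrections*, indexed by $i$, with prior probabilities $\pi_i$. At round $t$, correction $i$ is a vector $g_{t,i}\in\mathbb R^D$ computed from $x_t^{(p)}$, $z_t^{(p)}$ and one forecast $z_t^{(q)}$. The collaborative predictors are

$$
h_{t,0}=z_t^{(p)},\qquad h_{t,i}=\Pi\big(z_t^{(p)}+g_{t,i}\big),
$$

where $\Pi$ projects onto $[0,1]^D$. The output $z_t'^{(p)}$ is their weighted average. The total weight of the corrections that read agent $q$ is the collaborative edge weight from $q$ to $p$.

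### B. Optimization

The weights start at $w_{1,0}=1/2$ and $w_{1,i}=\pi_i/2$. All of them are updated by

$$
w_{t+1,i}=w_{t,i}\exp\big(-\eta\|h_{t,i}-y_t^{(p)}\|^2\big),\qquad \eta=\frac1{2D}.
$$

### C. Comparison with previous works

The pairwise predictors, residual form, multiplicative update and direct supervision are those of [1]. We make three changes. A fixed family replaces the shared gradient-trained predictor. The identity is included as a predictor. Each agent keeps access to its own input at every layer.

### D. Theoretical interpretation

For agent $p$, define the score of correction $i$ and the *room for improvement* by

$$
s_i=\sum_t\big(\langle\Delta_t^{(p)},g_{t,i}\rangle-\|g_{t,i}\|^2\big),
\qquad
\Phi_p=\log\Big(1+\sum_i\pi_ie^{\eta s_i}\Big)\ge0 .
$$

Let $\Phi(z)=\frac1N\sum_p\Phi_p$. A unit converts this room into progress.

**Lemma 1.** *If each $z_t$ is determined by the past and $x_t$, then*

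$$
\mathbb E\,\Phi(z)\le\frac T4\,\mathbb E\big[\operatorname{err}(z)-\operatorname{err}(z')\big]+\log2 .
$$

*Proof.* Fix $p$ and omit it. Let $\mathcal L(z)=\sum_t\|z_t-y_t\|^2$, and write $2s_i=U_i+V_i$ with

$$
U_i=\sum_t\big(2\langle y_t-z_t,g_{t,i}\rangle-\|g_{t,i}\|^2\big),\qquad
V_i=\sum_t\big(2\langle f_t-y_t,g_{t,i}\rangle-\|g_{t,i}\|^2\big).
$$

The function $e^{-\eta\|\cdot-y_t\|^2}$ is concave on the cube. So in round $t$ the total weight is multiplied by at most $e^{-\eta\|z'_t-y_t\|^2}$, as in [16]. Projection reduces distances, so $\mathcal L(h_i)\le\mathcal L(z)-U_i$. Together these give

$$
\log\Big(1+\sum_i\pi_ie^{\eta U_i}\Big)\le\eta\big(\mathcal L(z)-\mathcal L(z')\big)+\log2 .
$$

Conditionally, $2\eta\langle f_t-y_t,g_{t,i}\rangle$ has mean zero and range at most $2\eta\sqrt D\|g_{t,i}\|$. Hoeffding's lemma, applied round by round, gives $\mathbb Ee^{\eta V_i}\le1$. By Cauchy–Schwarz,

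$$
2\Phi_p\le\log\Big(1+\sum_i\pi_ie^{\eta U_i}\Big)+\log\Big(1+\sum_i\pi_ie^{\eta V_i}\Big).
$$

The last term has expectation at most $\log 2$ by Jensen's inequality. Since labels are unbiased, replacing $y$ by $f$ does not change $\mathbb E[\mathcal L(z)-\mathcal L(z')]$. Average over $p$ and use $\eta D=1/2$. ∎

## V. Collaborative Graph Neural Networks

### A. Network architecture

Let $z^0$ have all coordinates equal to $1/2$. Unit $\ell$ maps $z^{\ell-1}$ to $z^\ell$, and the network outputs $z^L$. All units use the same corrections, keep separate weights, and are updated in every round.

**Lemma 2.** *Let $a\ge0$ and $K\ge1$. Suppose that, for every realization and every array of forecasts $z$,*

$$
\operatorname{err}(z)\le a+\frac{4K}T\,\Phi(z). \tag{1}
$$

*Then $\mathbb E\operatorname{err}(z^L)\le a+4K\log2/T+e^{-L/K}$ for every $L$.*

*Proof.* Put $\epsilon_\ell=\mathbb E\operatorname{err}(z^\ell)$ and $a'=a+4K\log2/T$. Lemma 1 gives $\epsilon_\ell\le a'+K(\epsilon_\ell-\epsilon_{\ell+1})$. Hence $\epsilon_{\ell+1}-a'\le(1-1/K)(\epsilon_\ell-a')$. Iterate from $\epsilon_0\le1$. ∎

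It remains to prove (1), which is a deterministic property of the system.

### B. Monotone pairwise equations

Let $\mathcal G$ be a known dictionary of $M$ functions $g(x^{(p)},z^{(p)},z^{(q)})\in\mathbb R^D$, closed under negation, with $\|g\|\le1$. Suppose that $f_t$ solves $F_t(x_t,f_t)=0$ for an unknown map $F_t$ with the following properties.

**(AS1)** *For some $B\ge1$,*

$$
F_t^{(p)}(x,z)=\sum_{q\in[N],\,g\in\mathcal G}c_t^{(p,q,g)}\,g(x^{(p)},z^{(p)},z^{(q)}),
\qquad\sum_{q,g}|c_t^{(p,q,g)}|\le B .
$$

*The coefficients of agent $p$ change in $S_p$ rounds, where $\frac1N\sum_pS_p\le S$.*

**(AS2)** *For all $z,\tilde z\in[0,1]^{ND}$, we have $\langle F_t(x_t,z)-F_t(x_t,\tilde z),z-\tilde z\rangle\le-\|z-\tilde z\|^2$.*

An example is an implicit step of a nonlinear spring network,

$$
F^{(p)}=x^{(p)}-z^{(p)}-\sum_qa_{pq}\,\psi'(z^{(p)}-z^{(q)}),
$$

with $\psi$ even, convex and smooth, and symmetric weights $a_{pq}\ge0$ of bounded row sums.

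Set $\Lambda=(S+1)\log(6NMT)$ and $\alpha=\sqrt{\Lambda/T}$. A correction is a sequence $(q_t,g_t)_{t\le T}$, and it adds $\alpha g_t(x_t^{(p)},z_t^{(p)},z_t^{(q_t)})$. The prior draws the first pair uniformly and redraws it with probability $1/T$ at each step. The Fixed Share recursion [17] maintains this mixture with $O(NM)$ weights per agent and layer.

**Theorem 1.** *Under AS1 and AS2, for every depth $L$,*

$$
\mathbb E\operatorname{err}(z^L)\le3B\sqrt{\frac{(S+1)\log(6NMT)}T}+e^{-2\alpha L/B}.
$$

*Proof.* We may assume $3B\alpha<1$. By AS2 and $F_t(x_t,f_t)=0$,

$$
\sum_{t,p}\|\Delta_t^{(p)}\|^2\le\sum_p\sum_t\big\langle\Delta_t^{(p)},F_t^{(p)}(x_t,z_t)\big\rangle .
$$

Fix $p$. On each interval where its coefficients are constant, choose the pair $(q,g)$ that maximizes $\sum_t\langle\Delta_t^{(p)},g\rangle$. These choices form a sequence $i$ with at most $S_p$ changes. Let $A$ be the sum of the maxima. By AS1, the inner sum above is at most $BA$.

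We have $s_i\ge\alpha A-\alpha^2T$ and $\Phi_p\ge\eta s_i+\log\pi_i$. Therefore

$$
A\le\alpha T+\frac{2D}\alpha\Big(\Phi_p+\log\frac1{\pi_i}\Big).
$$

Also $\log(1/\pi_i)\le1+(S_p+1)\log(NMT)$, whose average over $p$ is at most $\Lambda-\log2$. Thus

$$
\operatorname{err}(z)\le B\alpha+\frac{2B}{\alpha T}\big(\Lambda-\log2+\Phi(z)\big).
$$

Apply Lemma 2 with $K=B/(2\alpha)\ge1$. ∎

One changed equation can alter every agent's outcome, and the system may undergo $NS$ changes in total. The bound depends only on $S$.

### C. Flows with unknown force laws

We now drop the dictionary of forces. In round $t$, agent $p$ follows a trajectory $\xi_t^{(p)}:[0,1]\to[0,1]^d$ with $\xi_t^{(p)}(0)=x_t^{(p)}$. The target is a clip of $m$ frames,

$$
f_t^{(p)}[j]=\xi_t^{(p)}(jh),\qquad j=1,\dots,m,\qquad h=1/m .
$$

Thus $D=md$. By convention $z_t[0]=f_t[0]=x_t$.

Let $G$ be an unknown graph on $[N]$. For an edge $e=\{p,q\}$, the superscript $(e)$ stacks the two agents' vectors. Each edge has an unknown, possibly set-valued law $\phi_e$. It exerts a measurable force

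$$
u_t^{(e)}(s)\in\phi_e\big(\xi_t^{(e)}(s)\big)\subset\mathbb R^{2d},
$$

whose part acting on $p$ is $u_t^{(e,p)}(s)$.

**(AS3)** *If $u\in\phi_e(a)$ and $\tilde u\in\phi_e(\tilde a)$, then $\langle u-\tilde u,a-\tilde a\rangle\le\kappa_e\|a-\tilde a\|^2$. Here $\kappa_e\ge0$ and $\sum_{e\ni p}\kappa_e\le\kappa$ for all $p$.*

**(AS4)** *Every coordinate of every trajectory is $B$-Lipschitz, and $\sum_{e\ni p}\|u_t^{(e)}(s)\|_1\le B$ for all $p,t,s$.*

**(AS5)** *The misfit $v_t^{(p)}=\dot\xi_t^{(p)}-\sum_{e\ni p}u_t^{(e,p)}$ satisfies $\sum_{t,p}\int_0^1\|v_t^{(p)}\|^2\,ds\le NT\sigma^2$.*

Negative subgradients of arbitrary convex pair potentials satisfy AS3 with $\kappa_e=0$. Lipschitz forces with summable constants may be added. An exact model has $\sigma=0$.

AS4 restricts only the forces acting at a given moment, so an agent may have many slack springs. We call the system *normalized* if it satisfies the stronger bound $\sum_{e\ni p}\sup_{t,s}\|u_t^{(e)}(s)\|_1\le B$ for all $p$.

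**Corrections.** Partition $[0,1]^d$ into $Q=m^d$ cubic cells of side $h$. Agent $p$ uses the following corrections, with a uniform prior.

- For each $q\ne p$, frame $j$, cells $a,b$ and signed coordinate vector $\omega$: add $h\omega$ to frame $j$ if $z^{(p)}[j]\in a$ and $z^{(q)}[j]\in b$.
- For each frame $j$: add $h^2(z^{(p)}[j-1]-z^{(p)}[j])$ to frame $j$.

Their number is $J\le2dm^{2d+1}N$. For fixed $d$ and $m$, a round takes $O(LN^2)$ operations. The corrections do not depend on $G$, the laws, $B$, $\kappa$, $\sigma$ or $T$.

**The graph parameter.** The *Ruzsa–Szemerédi number* $\operatorname{rs}_\delta(G)$ is the largest number of edge-disjoint matchings in $G$, each with at least $\delta N$ edges, that are all induced in their union. That is, no edge of one matching has both ends covered by another.

We need three lemmas. The first limits how often many edges can be in unfamiliar configurations.

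**Lemma 3.** *Color the vertices of $G$ with $Q$ colors in each of $T$ rounds, and let $k\ge1$. Call an edge rare at $t$ if its ordered pair of colors at $t$ occurs on that edge in at most $k$ rounds. Let $\nu_t$ be the largest size of a matching of edges rare at $t$. For every $\delta>0$,*

$$
\sum_t\nu_t\le4Q^2N\big(k\operatorname{rs}_\delta(G)+\delta T\big).
$$

*Proof.* Fix a largest rare matching for each round. Split the vertices into left and right so that at least half of these edges, counted with multiplicity, cross the split. Keep the crossing edges with the most common pair $(a,b)$ of left and right colors. The resulting matchings $M_t$ have total size $W\ge\sum_t\nu_t/(2Q^2)$.

Sample each round independently with probability $1/(2k)$. For sampled $t$, let $M'_t$ consist of the edges of $M_t$ that are not colored $(a,b)$ in any other sampled round. By rarity and a union bound, the expected total size of these matchings is at least $W/(4k)$.

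A crossing edge with both ends covered by $M'_{t'}$ is colored $(a,b)$ at $t'$. So it lies in no $M'_t$ with $t\ne t'$. The matchings $M'_t$ are therefore edge-disjoint and induced in their union, and at most $\operatorname{rs}_\delta(G)$ of them have at least $\delta N$ edges. Taking expectations,

$$
\frac W{4k}\le\frac N2\operatorname{rs}_\delta(G)+\delta N\frac T{2k}.
$$

This rearranges to the claim. ∎

From now on, set $\delta=m^{-(2d+1)}$, so that $Q^2\delta=h$. Call $r\ge1$ *admissible* if $r\ge\operatorname{rs}_\delta(G)$ or the system is normalized. Fix an admissible $r$ and put

$$
k=\frac{\delta T}r,\qquad\lambda=\eta h^2,\qquad\theta=\lambda k=\frac T{2dm^{2d+4}r}.
$$

The next two lemmas assume

$$
\theta\ge m,\qquad kJe^{-\theta/2}\le hT,\qquad\log J\le\lambda h^2T. \tag{2}
$$

In particular, $k\ge1$.

Fix any forecasts $z$. For two agents and a frame $j$, group the rounds into *bins* according to the cells of their two forecasts at that frame. A bin is *rare* if it has at most $k$ rounds. It is *biased for* one of its two agents $p$ if the mean of $\Delta_t^{(p)}[j]$ over the bin has sup-norm greater than $2h$.

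Let $\mathcal T_p$ be the union of all non-rare bins that are biased for $p$, and let

$$
A_{p,j}=\sum_t\big\langle\Delta_t^{(p)}[j],\,z_t^{(p)}[j-1]-z_t^{(p)}[j]\big\rangle .
$$

**Lemma 4.** *Under (2),*

$$
|\mathcal T_p|\le T\Big(h+\frac{2\Phi_p}\theta\Big),\qquad
A_{p,j}\le(d+1)hT\Big(h+\frac{\Phi_p}\theta\Big).
$$

*Proof.* A bin $R$ biased for $p$ gives a correction with score at least $|R|(2h^2-h^2)$. Different bins give different corrections. Hence $\sum_Re^{\lambda|R|}\le Je^{\Phi_p}$, summed over these bins. Since $\lambda k\ge1$, we have $ne^{-\lambda n}\le ke^{-\theta}$ for $n>k$. So

$$
|\mathcal T_p|\le kJe^{\Phi_p-\theta}.
$$

If $\Phi_p\le\theta/2$, this is at most $hT$. Otherwise $|\mathcal T_p|\le T\le2T\Phi_p/\theta$.

The second kind of correction has score at least $h^2A_{p,j}-dh^4T$. Therefore $A_{p,j}\le dh^2T+(\Phi_p+\log J)/\lambda$. Now use (2) and $1/\lambda=k/\theta\le hT/\theta$. ∎

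The key step is that the true forces do little work along the residual. The proof never approximates a force law. It applies AS3 to *different rounds in the same bin*. Constants $C_1,C_2,\dots$ depend only on $d,B,\kappa$. Write $E_j=\sum_{t,p}\|\Delta_t^{(p)}[j]\|^2$.

**Lemma 5.** *Under AS3, AS4 and (2), for each $j$ and $s\in[(j-1)h,jh]$,*

$$
\sum_{t,e}\big\langle\Delta_t^{(e)}[j],u_t^{(e)}(s)\big\rangle\le2\kappa E_j+C_1NT\Big(h+\frac{\Phi(z)}\theta\Big).
$$

*Proof.* Fix an edge $e$ and one of its bins $R$ at frame $j$. Abbreviate $\Delta_t=\Delta_t^{(e)}[j]$, $\xi_t=\xi_t^{(e)}(s)$ and $u_t=u_t^{(e)}(s)$. Bars denote means over $R$.

Forecasts within the bin differ by at most $h$ in each coordinate. Each true coordinate moves by at most $Bh$ between $s$ and $jh$. Thus

$$
\Delta_t-\bar\Delta=\xi_t-\bar\xi+\rho_t,\qquad\|\rho_t\|_\infty\le(2B+1)h. \tag{3}
$$

By AS3 and (3),

$$
\begin{aligned}
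\sum_{t\in R}\langle\xi_t-\bar\xi,u_t\rangle
&=\frac1{2|R|}\sum_{t,t'\in R}\langle\xi_t-\xi_{t'},u_t-u_{t'}\rangle
\le\kappa_e\sum_{t\in R}\|\xi_t-\bar\xi\|^2\\
&\le2\kappa_e\sum_{t\in R}\|\Delta_t\|^2+4d(2B+1)^2h^2\kappa_e|R| .
\end{aligned}
$$

Summed over all bins and edges, this is at most $2\kappa E_j+2d\kappa(2B+1)^2h^2NT$.

The remaining part of $\sum_{t\in R}\langle\Delta_t,u_t\rangle$ is

$$
\sum_{t\in R}\langle\bar\Delta+\rho_t,u_t\rangle
\le(2B+3)h\sum_{t\in R}\|u_t\|_1
+\sum_{\substack{p\in e:\\ R\text{ biased for }p}}\ \sum_{t\in R}\|u_t^{(e,p)}(s)\|_1,
$$

where we used $\|\bar\Delta\|_\infty\le1$. By AS4, the first term sums to at most $(2B+3)BhNT$. In the second term, non-rare bins contribute at most $B\sum_p|\mathcal T_p|$, which Lemma 4 bounds as required.

It remains to bound the total force in rare bins. Suppose $r\ge\operatorname{rs}_\delta(G)$, and color each agent by the cell of its forecast at frame $j$. The edges rare at $t$ have a vertex cover of size $2\nu_t$. By AS4 and Lemma 3, their total force is at most

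$$
2B\sum_t\nu_t\le16BQ^2\delta NT=16BhNT .
$$

If instead the system is normalized, each edge is rare in at most $Q^2k\le hT$ rounds, so the total is at most $BhNT$. ∎

Combining these lemmas gives the main result.

**Theorem 2.** *There is a constant $C=C(d,B,\kappa)$ with the following property. Assume AS3–AS5, and let $r$ be admissible. If*

$$
T\ge Cm^{2d+5}\,r\log(2+N/r),
$$

*then for every depth $L$,*

$$
\mathbb E\operatorname{err}(z^L)\le C\Big(\frac1m+\sigma^2\Big)+\exp\Big(-\frac L{Cm^{2d+4}r}\Big).
$$

*Proof.* By enlarging $C$, we may assume $m\ge8\kappa+2$.

We first check (2). The hypothesis gives $\theta\ge\frac C{2d}m\log(2+N/r)$. For large $C$, this yields $\theta\ge m$ and $e^{\theta/2}\ge2dmN/r$. Since $kJ\le2dNT/r$, the first two conditions hold. For the third, $h^2\ge\delta$ and $(1+N/r)^r\ge1+N$ give

$$
\lambda h^2T\ge\theta r\ge\tfrac C{2d}\,m\log(1+N)\ge\log J .
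$$

Now fix any $z$. We have

$$
\tfrac12(E_j-E_{j-1})
\le\sum_t\big\langle\Delta_t[j],\Delta_t[j]-\Delta_t[j-1]\big\rangle
=\int_{(j-1)h}^{jh}\sum_t\big\langle\Delta_t[j],\dot\xi_t(s)\big\rangle ds+\sum_pA_{p,j}.
$$

Split $\dot\xi$ into forces and misfit. The misfit contributes at most $\frac h2E_j+\frac12W_j$, where $W_j=\sum_{t,p}\int_{(j-1)h}^{jh}\|v_t^{(p)}\|^2ds$. Lemmas 4 and 5 bound the other terms, so

$$
\big(1-(4\kappa+1)h\big)E_j\le E_{j-1}+W_j+C_2hNT\big(h+\Phi(z)/\theta\big).
$$

Here $E_0=0$ and $\sum_jW_j\le NT\sigma^2$. Since $(4\kappa+1)h\le1/2$, we also have $(1-(4\kappa+1)h)^{-m}\le e^{8\kappa+2}$. Iterating over frames gives

$$
\operatorname{err}(z)\le C_3\big(\sigma^2+h+\Phi(z)/\theta\big)
$$

for some $C_3\ge2$. This is (1) with $K=C_3T/(4\theta)=C_3dm^{2d+4}r/2$. Apply Lemma 2 and use $1/\theta\le h$. ∎

**Corollary 1.** *Fix $d,B,\kappa$ and $\varepsilon>0$. Assume AS3–AS5 with $\sigma=0$, and take $m=\lceil2C/\varepsilon\rceil$. The expected error is at most $\varepsilon$ for all $T\ge T_0$ and $L\ge L_0$, where:*

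1. *for arbitrary graphs, $T_0=o(N)$ and $L_0=o(N)$;*
2. *for graphs of bounded average degree, and for normalized systems on any graph, $T_0=O(\log N)$ and $L_0=O(1)$.*

*Proof.* Ruzsa and Szemerédi [12] proved that $\operatorname{rs}_\delta(K_N)=o(N)$ for fixed $\delta>0$. So some $r=o(N)$ is admissible for every $G$, and then $r\log(2+N/r)=o(N)$. In the second case a constant $r$ is admissible, either by normalization or because $\operatorname{rs}_\delta(G)\le|E(G)|/(\delta N)$. ∎

## VI. Model Analysis

### A. Number of rounds for flows

The graph parameter in Theorem 2 is unavoidable, even with noiseless labels and i.i.d. inputs.

**Theorem 3.** *Let $G$ be any graph, $\delta>0$, $m\ge1$ and $1\le T\le\operatorname{rs}_\delta(G)/2$. For every forecaster, even one that knows $G$, there is a system on $G$ satisfying AS3–AS5 with $d=B=1$ and $\kappa=\sigma=0$ on which its expected error exceeds $\delta/200$.*

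*Proof.* Take matchings $M_1,\dots,M_n$ witnessing $n=\operatorname{rs}_\delta(G)$. Activate each independently with probability $1/2$. Edges of active matchings are slack springs, with force $-\nabla\psi$ for the convex potential

$$
\psi(a,b)=\tfrac12\big(|a-b|-\tfrac12\big)_+^2 .
$$

All other edges exert no force.

In each round, draw $i\in[n]$ uniformly. Put the two ends of each edge of $M_i$ at $0$ and $1$, and all other agents at $1/2$. A spring with an end at $1/2$ is slack. Since $M_i$ is induced, only its own springs can act. If $M_i$ is inactive, nothing moves. If it is active, each of its endpoints moves by $(1-e^{-2s})/4$ by time $s$. AS3–AS5 hold in both cases.

With probability at least $1/2$, the index $i$ has not appeared before. Its activation is then independent of everything observed. Each of at least $2\delta N$ agents then has expected squared error at least $(1-e^{-2j/m})^2/64$ at frame $j$. The expected error is therefore at least

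$$
\frac\delta{64}\int_0^1(1-e^{-2s})^2\,ds>\frac{0.38\,\delta}{64}>\frac\delta{200}.
$$

Some fixed choice of activations attains at least this average. ∎

Thus, for scalar states, error $\varepsilon$ needs more than $\frac12\operatorname{rs}_{200\varepsilon}(G)$ rounds. The stack attains it in $O(\varepsilon^{-7}r\log(2+N/r))$ rounds, where $r=\max\{1,\operatorname{rs}_{c\varepsilon^3}(G)\}$ for a constant $c>0$.

Two known constructions make this concrete.

- Fischer et al. [13] show $\operatorname{rs}_{1/10}(K_N)\ge N^{\Omega(1/\log\log N)}$. So the $o(N)$ in Corollary 1 cannot be made polylogarithmic.
- There are graphs with $N/3$ induced matchings of size $Ne^{-O(\sqrt{\log N})}$ [12]. So no bound of the form $N^{1-c}\varepsilon^{-O(1)}$, with $c>0$, holds for all graphs.

### B. Rate for monotone equations

The usual hypercube argument for aggregation [18] shows that Theorem 1 is optimal up to logarithms when $S=0$, $B\ge2$ is constant and $N\gtrsim\sqrt T$.

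**Proposition 1.** *Let $N\ge4\lceil\sqrt T\rceil$. There is a fixed dictionary, with $D=1$, such that every forecaster has expected error $\Omega(1/\sqrt T)$ on some system satisfying AS1 and AS2 with $B=2$ and $S=0$.*

*Proof.* Put $n=2\lceil\sqrt T\rceil$. Form as many groups of $n$ leaders and $n$ followers as possible, and make the remaining agents leaders. At least $N/4$ agents are followers. For leaders $q$ and followers $p$, set

$$
F^{(q)}=2(x^{(q)}-z^{(q)}),\qquad
F^{(p)}=1-2z^{(p)}+\frac1{2n}\sum_q\tau_{pq}(2z^{(q)}-1).
$$

The sum runs over the leaders of $p$'s group, and the signs $\tau_{pq}$ are independent and uniform. AS1 holds with $B=2$. AS2 holds because each block $(\tau_{pq}/n)$ has operator norm at most $1$.

Use independent uniform input bits and Bernoulli labels. With $\chi_q=2x^{(q)}-1$,

$$
f^{(p)}=\tfrac12+\tfrac1{4n}\textstyle\sum_q\tau_{pq}\chi_q\in[\tfrac14,\tfrac34].
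$$

Flipping one sign changes the law of the data by Kullback–Leibler divergence at most $4T/(3n^2)\le1/3$. By Pinsker's inequality, any guess of that sign errs with probability at least $1/4$.

In any round, let $a_q$ be the conditional mean of $z^{(p)}\chi_q$ given the past, and regard its sign as a guess of $\tau_{pq}$. By Bessel's inequality, the follower's expected error is at least $\sum_q\mathbb E(a_q-\tau_{pq}/(4n))^2\ge1/(64n)$. ∎

### C. Effects of depth and collaboration

**One unit is not enough.** Join agents 2 and 3 by the slack spring above, and let $\dot\xi^{(1)}=\xi^{(2)}-\xi^{(1)}$. Fix $x^{(1)}=1/2$ and draw $(x^{(2)},x^{(3)})$ uniformly from $\{0,\frac12\}\times\{\frac12,1\}$ in each round.

The spring acts only at $(0,1)$. The mixed difference of $\xi^{(1)}(s)$ over the four inputs therefore has magnitude $(1-e^{-s})^2/4$. A single unit, with any pairwise predictors of the inputs, is additive in $x^{(2)}$ and $x^{(3)}$, so its mixed difference is zero. Its error stays above an absolute constant for all $T$ and $m$.

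**The other agents' labels are needed for efficiency.** Any NAND formula of logarithmic depth can be encoded in a tree of polynomially many agents, with $F=2(\Psi-z)$ and three kinds of agent.

- A leaf has $\Psi^{(p)}=x^{(p)}$.
- A mean agent averages 16 separate copies of each of two subformulas.
- A gate agent averages $\min\{1,2-2z^{(q)}\}$ over 16 separate copies of a mean agent's subtree.

Each agent has at most one parent, so $\Psi$ is $\frac12$-Lipschitz in $z$. Hence AS1 and AS2 hold with $B=4$. The root's error is at most $N$ times the average error, so Theorem 1 predicts the formula in polynomial time. Doing so from the root's labels alone would learn polynomial-size formulas, which is impossible in polynomial time if factoring Blum integers is hard [19].

## VII. Conclusion

For strongly monotone pairwise equations, and for one-sided Lipschitz flows with bounded acting forces, forecasts that no pair can improve are nearly correct. Greedily trained stacks of collaborative units therefore learn these systems online, and Section VI shows that their rates are nearly optimal in the senses stated there.

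The results concern forecasts and do not claim that the learned weights identify the graph. They use fixed predictor families, and the constants in Theorem 2 are exponential in $d$ and $\kappa$. Whether the shared gradient-trained predictors of [1] obey similar bounds remains open.
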